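\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Ex}{{\cal E}}

\begin{document}

\title{Universal Dynamical Correlations \\ for Lattice Vicious Walkers with a Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher's vicious walk model with a wall is analyzed directly on the lattice. $N$ walkers make an even number $K$ of steps and their end points are free. For closely packed starting points, the dynamical correlation functions are evaluated exactly. As $N\to\infty$, the correlations near the wall and the final time tend to the crossover between the classes $C$ and $CI$, which Nagao obtained after a diffusion limit, if and only if $K/N\to\infty$. If $K/N$ tends to a positive constant, the limit belongs to an explicit one-parameter family of Pfaffian processes on the lattice. Both limits are universal. They hold for arbitrary starting points whose density near the wall is asymptotically constant, much larger than $K^{-1/2}$ and bounded away from close packing, under an upper density bound. The lattice limit also holds for any macroscopic initial profile of extent $O(K)$ whose limit shape is differentiable and not frozen where the wall meets the final time.
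\end{abstract}

\section{Introduction}

Vicious walkers, that is, random walkers which are forbidden to meet, go back to Fisher \cite{F}. They encode Young tableaux and lozenge tilings, and their diffusion limits are eigenvalue processes of random matrices. A wall and free end points each change the symmetry class of these matrices. We study the region in which both effects are present.

Let $K$ be even, and label time by the number $n=K,K-1,\dots,0$ of steps that remain. The $j$-th walker starts from a positive odd integer $X_j(K)=a_j$ and moves by $\pm1$ at each step. All families of paths with
\begin{equation}
0<X_1(n)<X_2(n)<\cdots<X_N(n),\qquad 0\le n\le K,
\end{equation}
are given the same probability. A \emph{site} is a pair $\alpha=(n,x)$ with $x>0$ and $x+n$ odd. The dynamical correlation function $\rho(\alpha_1,\dots,\alpha_r)$ is the probability that the distinct sites $\alpha_1,\dots,\alpha_r$ are all occupied.

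For the packed start $a_j=2j-1$ the paths were counted by Krattenthaler, Guttmann and Viennot \cite{KGV}. Nagao \cite{N} took the diffusion limit $K\to\infty$ at fixed $N$, with all particles starting from the origin (see also \cite{KTNK}). He expressed the correlations as quaternion determinants, then let $N\to\infty$ and found a crossover between the Bogoliubov--deGennes classes $C$ and $CI$. Katori and Tanemura \cite{KT} extended this to generalized meanders, which are again diffusions started from the origin. These works rest on explicit skew orthogonal polynomials. The need to study other scaling limits of lattice vicious walks was pointed out in \cite{NKT}.

On the lattice, Pfaffian correlations at a free end without a wall were obtained in \cite{NF,BBNV}, and determinantal limits at a wall appear, for example, in \cite{NNS}. Ciucu \cite{C} computed the interaction of a triangular gap with a corner formed by a wall and a free boundary. Universality with respect to boundary data was proved in the bulk by Gorin and Petrov \cite{GP} and Aggarwal \cite{A}, where the limits are determinantal.

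Here we remove both the diffusion limit and the special initial condition from Nagao's result. The limiting kernel depends only on the density $\kappa/\pi$ of walkers at the corner. Close packing is $\kappa=\pi/2$, and Nagao's kernel is the limit $\kappa\to0$. We prove convergence to this kernel in three situations.
\begin{enumerate}
\item The start is packed, $N\to\infty$, and $K/N$ is bounded away from zero. Then $\cos\kappa=K/(K+2N)$ (Theorem \ref{T1}).
\item The starting points have density $\kappa/\pi$ near the wall on the scale $\kappa K$, and density $O(\kappa)$ everywhere on that scale. Here $\kappa^2K\to\infty$ and $\kappa$ stays away from $\pi/2$. Nothing is assumed on smaller scales (Theorem \ref{T2}).
\item The starting points follow a macroscopic profile of extent $O(K)$, and the limit shape is differentiable at the corner with $0<\kappa<\pi/2$ (Theorem \ref{T3}).
\end{enumerate}

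For general starting points we do not compute the skew orthogonal functions. One entry of the kernel is a spin correlation and is therefore bounded. We show that in the limit its even extension contains only low frequencies and its odd extension, after a known term is subtracted, only high frequencies. These properties determine it. The strategy of compactness and uniqueness is in the spirit of Lubinsky's work on determinantal kernels \cite{L}, and the separation of frequencies is a local analogue of Beurling's sampling and interpolation theorems.

In \S2 we recall the Pfaffian formula and prove the bound. The packed model is solved in \S3 and its limits are taken in \S4. General starting points are treated in \S5.

\section{Dynamical Correlation Functions}

\subsection{Pfaffian Expressions}

The transition probability of one walker killed at the origin is
\begin{equation}\label{p}
p_l(x,y)=\frac4\pi\int_0^{\pi/2}\cos^lk\,\sin kx\,\sin ky\dd k,\qquad x+y+l\ \text{even}.
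\end{equation}
Let $V$ be the span of the functions $v_j(n,x)=p_{K-n}(a_j,x)$. To a site $\alpha=(n,x)$ we attach two linear functionals on $V$,
\begin{equation}
d_\alpha(v)=v(n,x),\qquad e_\alpha(v)=\sum_{y,y'>0}p_n(x,y)\sgn(y'-y)\,v(0,y'),
\end{equation}
where $\sgn0=0$. A site $(0,x)$ at the final time is abbreviated to $x$.

Suppose that $N$ is even, and put $A_{jk}=\sum_{y>0}v_j(0,y)e_y(v_k)$. Then $\Pf A>0$ is the probability that independent walkers satisfy (1.1) \cite{S}. The antisymmetric form
\begin{equation}
\langle\ell,\ell'\rangle=\sum_{j,k}\ell(v_j)\,(A^{-1})_{kj}\,\ell'(v_k)
\end{equation}
on functionals does not depend on the basis of $V$. For $\alpha=(n,x)$ and $\beta=(n',x')$ define
\begin{gather*}
D(\alpha,\beta)=\langle d_\alpha,d_\beta\rangle,\qquad S(\alpha,\beta)=\langle d_\alpha,e_\beta\rangle,\qquad I(\alpha,\beta)=\langle e_\alpha,e_\beta\rangle,\\
F(\alpha,\beta)=\sum_{y,y'>0}p_n(x,y)p_{n'}(x',y')\sgn(y'-y),\qquad G(\alpha,\beta)=1_{n'>n}\,p_{n'-n}(x',x).
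\end{gather*}
The weight of a family of paths is a product of one-step determinants and of $\Pf[\sgn(X_k(0)-X_j(0))]$. The Pfaffian Eynard--Mehta theorem \cite{BR}, which is the lattice form of the quaternion determinant formula of \cite[\S2]{N}, therefore gives
\begin{equation}\label{pf}
\rho(\alpha_1,\dots,\alpha_r)=\Pf\begin{bmatrix}D(\alpha_i,\alpha_j)&(S-G)(\alpha_i,\alpha_j)\\-(S-G)(\alpha_j,\alpha_i)&(I-F)(\alpha_i,\alpha_j)\end{bmatrix}_{i,j=1}^r .
\end{equation}
Only $D$, $S$ and $I$ depend on the system. We call them its \emph{kernel}.

\subsection{A Uniform Bound}

For an even number of points, $\Pf[\sgn(u_k-u_j)]=\prod_{j<k}\sgn(u_k-u_j)$. Apply this to $x,y,y_1,\dots,y_N$, multiply by $\det[v_j(0,y_i)]$ and sum over $y_1<\dots<y_N$. By the minor summation formula \cite{dB,S} the result is the Pfaffian of $A$ bordered by the rows $e_x(v_k)$ and $e_y(v_k)$, with corner entry $\sgn(y-x)$. Taking the Schur complement and dividing by $\Pf A$, we find
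\begin{equation}
(F-I)(x,y)=\sgn(y-x)\,{\mathbb E}\prod_{j=1}^N\sgn(X_j(0)-x)\sgn(X_j(0)-y).
\end{equation}
Such spin correlations are familiar from annihilating walks \cite{TZ}. Hence, for all starting points,
\begin{equation}\label{bound}
|(I-F)(x,y)|\le1,\qquad |I(x,y)|\le2 .
\end{equation}
By the definition of $A$, both $\sum_xv(0,x)I(x,y)$ and $\sum_xv(0,x)F(x,y)$ equal $-e_y(v)$. Thus
\begin{equation}\label{orth}
\sum_{x>0}v(0,x)\,(I-F)(x,y)=0,\qquad v\in V.
\end{equation}

\subsection{The Case $N$ Odd}

We add a walker which starts so far away that it can reach neither the other walkers nor the sites considered. Then (\ref{pf}) holds with the kernel of the enlarged system. For odd $N$ we admit as a kernel any triple $D,S,I$ for which (\ref{pf}) holds.

\section{Description in terms of a Blaschke Product}

Let $a_j=2j-1$. As in \cite{KGV}, we move the starting points back to the wall. For odd $z=2m+1$ put
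\[
\gamma(z)=4^{-m}\binom{2m}m,\qquad v^z(n,x)=\frac{p_{z-1-n}(1,x)}{\gamma(z)} .
\]
By triangularity at time $K$, the functions $v^{z_j}$ with $z_j=K+2j-1$, $1\le j\le N$, form a basis of $V$. The reflection principle gives
\[
\sum_{y>2a}v^z(0,y)=b_a(z),\qquad b_a(z)=\prod_{i=1}^a\frac{z-2i+1}{z+2i-1}.
\]
For $x=2a+1$ and even $n$ it follows that
\begin{equation}\label{rat}
e_x(v^z)=b_a(z)+b_{a+1}(z)-1,\qquad
v^z(n,x)=\frac{2x\,b_a(z-n)}{z-n+x}\prod_{i=1}^{n/2}\frac{z-2i+1}{z-2i}.
\end{equation}
For odd $n$, $v^z(n,x)$ is the mean of $v^z(n+1,x\pm1)$. So each functional $\ell=d_\alpha,e_\alpha$ is represented by a rational function $f(z)=\ell(v^z)$. We write $f=f_\infty+f_0$, with $f_\infty$ constant and $f_0=O(1/z)$.

In this basis $A_{jk}$ is the sum over $a\ge0$ of
\[
b_a(z)b_{a+1}(w)-b_{a+1}(z)b_a(w)=\frac{w-z}{w+z}\,\bigl[b_a(z)b_a(w)-b_{a+1}(z)b_{a+1}(w)\bigr]
\]
at $z=z_j$, $w=z_k$. The sum telescopes to Schur's matrix $A_{jk}=(z_k-z_j)/(z_k+z_j)$. We invert it in the manner known for Pfaffian Schur measures \cite{BR}. Let $N$ be even and
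\begin{equation}
B(z)=\prod_{j=1}^N\frac{z_j+z}{z_j-z}=1+\sum_{j=1}^N\frac{2z\,r_j}{z_j-z},\qquad r_j=\prod_{i\ne j}\frac{z_i+z_j}{z_i-z_j}.
\end{equation}
From $B(\infty)=1$ and $B(-z_k)=0$ we get $\sum_jr_j=0$ and $\sum_jr_jA_{jk}=1$. For $i\ne k$ the identity $A_{ij}A_{jk}=(A_{ij}+A_{jk})/A_{ik}-1$ then gives $\sum_jA_{ij}r_jA_{jk}=0$. For $i=k$ the same sum is $2z_iB'(-z_i)=1/r_i$. Therefore $(A^{-1})_{jk}=r_jA_{jk}r_k$.

The residue of $B(z)/2z$ at $z_j$ is $-r_j$. We thus obtain the exact kernel in the form
\begin{align}
\langle f,g\rangle={}&\int\!\!\int\frac{{\rm d}z\dd w}{(2\pi i)^2}\,\frac{f_0(z)B(z)}{2z}\,\frac{g_0(w)B(w)}{2w}\,\frac{z-w}{z+w}\nonumber\\
&+\int\frac{{\rm d}z}{2\pi i}\,\frac{B(z)}{2z}\,\bigl[g_\infty f_0(z)-f_\infty g_0(z)\bigr].\label{exact}
\end{align}
The integrals run upwards along a vertical line which has $0$ and the poles of $f,g$ on its left and the $z_j$ on its right. They converge absolutely, because $\int|{\rm d}z|/(|z||z+w|)$ is bounded in $w$ by the Cauchy--Schwarz inequality.

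Formula (\ref{exact}) also gives a kernel for odd $N$. Adjoining $v^{z_{N+1}}$ to $V$ amounts to adding a walker with a random starting point above $a_N$. As $z_{N+1}\to\infty$ this point tends to infinity in probability, while the extra factor of $B$ tends boundedly to $1$ on the line of integration.

The law of the lowest end point is explicit as well. By the minor summation formula and Schur's Pfaffian \cite{S}, the sum of $\det[v^{z_j}(0,y_i)]$ over $y_1<y_2<\cdots$ is $\prod_{j<k}(z_k-z_j)/(z_k+z_j)$, for any number of parameters. Adjoin the parameters $1,3,\dots,2L-1$, where $2L\le K$. The new functions are supported on the first $L$ sites, so the determinant factorizes and
\begin{equation}\label{gap}
{\mathbb P}(X_1(0)>2L)=\prod_{i=1}^L\frac1{B(2i-1)},\qquad {\mathbb P}(X_1(0)>1)=\frac K{K+2N}.
\end{equation}

\section{Asymptotic Correlations}

\subsection{The Limiting Kernel}

For a site $\alpha=(n,x)$ and $0<k<\pi/2$ define
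\begin{align}
R_\alpha(k)&=\frac{2\cos k}\pi\int_0^k\frac{\sin qx\,\cos^{-n}q\,\tan q}{\sqrt{\cos^2q-\cos^2k}}\dd q,\label{R}\\
\Phi_\alpha(k)&=\frac{2\cos k}\pi\int_k^{\pi/2}\frac{\sin qx\,\cos^nq}{\sqrt{\cos^2k-\cos^2q}}\dd q
=\cos k\sum_{y>0}p_n(x,y)P_{\frac{y-1}2}(\cos2k).\label{Phi}
\end{align}
Here $P_a$ is the Legendre polynomial, and the last equality is the Mehler--Dirichlet formula. With $W_\kappa(f,g)=\int_0^\kappa(f'g-fg')\dd k$, put
\begin{equation}\label{lim}
D_\kappa=W_\kappa(R_\alpha,R_\beta),\qquad S_\kappa=W_\kappa(R_\alpha,\Phi_\beta),\qquad I_\kappa=W_\kappa(\Phi_\alpha,\Phi_\beta).
\end{equation}

The form $W$ is invariant under a change of variable, and we shall often use $\tau=-\log\cos k$. The functions $\Phi_1,\Phi_3,\dots$ are orthogonal in $L^2({\rm d}\tau)$, and $\Phi_x$ is an odd polynomial of degree $x$ in ${\rm e}^{-\tau}$ which equals $1$ at $\tau=0$. So ${\rm d}\Phi_x/{\rm d}\tau$ is orthogonal to $\Phi_y$ for $y>x$, and integration by parts gives $W_{\pi/2}(\Phi_x,\Phi_y)=\sgn(y-x)$. Hence
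\begin{equation}\label{high}
(I_\kappa-F)(x,y)=-\int_\kappa^{\pi/2}(\Phi_x'\Phi_y-\Phi_x\Phi_y')\dd k .
\end{equation}

From now on we consider a sequence of systems, each with a number $\kappa>0$, where $\kappa$ is bounded away from $\pi/2$. A \emph{window} is a set of sites on which $\kappa x$ and $\kappa^2n$ are bounded. Our theorems assert that, uniformly on every window,
\begin{equation}\label{conv}
D=D_\kappa+o(\kappa^2),\qquad S=S_\kappa+o(\kappa),\qquad I=I_\kappa+o(1).
\end{equation}
If $\kappa\to\kappa_0>0$, this implies that every correlation function converges to (\ref{pf}) with the kernel (\ref{lim}) at $\kappa_0$.

If $\kappa\to0$, let $\kappa x\to\xi$ and $\kappa^2n\to t$. Then, in $C^1$ as functions of $\theta\in[0,1]$,
\begin{equation}\label{cont}
\frac{R_\alpha(\kappa\theta)}{2\kappa}\to\frac1\pi\int_0^\theta\frac{q\,{\rm e}^{tq^2/2}\sin q\xi}{\sqrt{\theta^2-q^2}}\dd q,\qquad
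\Phi_\alpha(\kappa\theta)\to\frac2\pi\int_\theta^\infty\frac{{\rm e}^{-tq^2/2}\sin q\xi}{\sqrt{q^2-\theta^2}}\dd q .
\end{equation}
For $R_\alpha$ this is seen by substituting $\sin q=\sin k\sin\phi$. For $\Phi_\alpha$ it follows from the Mehler--Heine formula $\Phi_x(\kappa\theta)\to J_0(\theta\xi)$, the central limit theorem and Bernstein's inequality $|\Phi_x''|\le x^2$.

Up to normalization, the limits (\ref{cont}) are the asymptotic forms of $\bar R_{2k}$ and $\bar\Phi_{2k}$ in \cite[\S4]{N}, whose variables $X,\upsilon,\theta$ are our $\xi^2/4,t/2,\theta^2$. The functions of odd index there are their derivatives. The terms $F$ and $G/2\kappa$ converge to their Brownian analogues. Thus, for $\kappa\to0$, (\ref{conv}) implies that $(2\kappa)^{-r}\rho$ converges to Nagao's correlation function, written in the variable $\xi$. Here the limiting points are distinct, $\xi>0$, and equal times $t$ are represented by equal $n$.

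\subsection{Packed Starting Points}

\begin{theorem}\label{T1}
Let $a_j=2j-1$ and $N\to\infty$, with $K/N$ bounded away from zero. Then (\ref{conv}) holds with $\cos\kappa=K/(K+2N)$.
\end{theorem}

\begin{proof}
Put $\sigma=-\log\cos\kappa$. Then $\sigma\asymp\kappa^2$, $\kappa^2K\to\infty$ and $\sum_j2/z_j=\sigma(1+o(1))$. In (\ref{exact}) set $z=\zeta/\kappa^2$ with $\re\zeta$ a constant, so large that $\re z\ge2n+4$ on the window. On this line $|B(z)|\le B(\re z)\le C$, and $B(z)-{\rm e}^{\sigma z}\to0$ for fixed $\zeta$.

In the right half plane $|b_a|\le1$ and $|b_a-1|\le2a^2/|z|$. By (\ref{rat}) we have $|f_0|\le C\kappa/|\zeta|$ and $f_\infty=0$ for $d_\alpha$, while $|f_0|\le C(x^2+n)/|z|\le C'/|\zeta|$ and $|f_\infty|\le1$ for $e_\alpha$. By dominated convergence we may replace $B(z)$ by ${\rm e}^{\sigma z}$, with the errors allowed in (\ref{conv}).

Let $\tilde f(\tau)$ be the inverse Laplace transform of $(f+f_\infty)/2z$, so that $\tilde f-f_\infty$ is that of $f_0/2z$. We insert ${\rm e}^{\sigma(z+w)}/(z+w)=\int_{-\infty}^\sigma{\rm e}^{\tau(z+w)}\dd\tau$ and use Plancherel's theorem. The two terms of (\ref{exact}) then add up to
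\[
\int_0^\sigma(\tilde f'\tilde g-\tilde f\tilde g')\dd\tau .
\]

It remains to identify $\tilde f$. For $e_x$ with $x=2a+1$,
\[
\frac{f+f_\infty}{2z}=\frac{b_a(z)}{z+x}=\frac12\int_0^1u^{(z-1)/2}P_a(2u-1)\dd u
\]
by Rodrigues' formula. With $u={\rm e}^{-2\tau}$ this gives $\tilde f=\Phi_x$, and so $\tilde f=\Phi_\alpha$ for $e_\alpha$. For $d_\alpha$, (\ref{p}) and Wallis' integral give
\[
\frac{f(z)}{2z}=\frac{p_{z-1-n}(1,x)}{2z\gamma(z)}=\frac2\pi\int_0^\infty{\rm e}^{-(z-n)\tau}\sin kx\dd\tau\int_0^\infty{\rm e}^{-z\tau}\cot k\dd\tau
\]
for large odd $z$. Both sides are bounded and holomorphic in a half plane, so they agree there. The convolution theorem yields $\tilde f=R_\alpha$.
\end{proof}

In particular (\ref{lim}) defines a Pfaffian process for every $0<\kappa<\pi/2$, and $I_\kappa$ inherits the bound (\ref{bound}). By (\ref{gap}) this process satisfies
\begin{equation}
{\mathbb P}(X_1(0)>2L)=(\cos\kappa)^{L^2}.
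\end{equation}
Nagao's limit is reached whenever $K/N\to\infty$. This condition is also necessary. Otherwise, by (\ref{gap}), the law of $X_1(0)$ keeps an atom of positive mass along a subsequence, and no rescaling makes it converge to a continuous law.

\section{General Starting Points}

\begin{theorem}\label{T2}
Let $\kappa$ be bounded away from $\pi/2$ and let $\nu=\kappa^2K\to\infty$. Assume that
\begin{itemize}
\item[\rm(H1)] $\nu^{-1}\#\{j:a_j\le u\kappa K\}\to u/\pi$ for every $u>0$;
\item[\rm(H2)] every interval of length $\kappa K$ contains at most $C\nu$ of the $a_j$, with $C$ fixed.
\end{itemize}
Then (\ref{conv}) holds.
\end{theorem}

Condition (H2) is automatic if $\kappa$ is bounded away from zero. The proof occupies \S\S5.1--5.3. By \S2.3 and by passing to subsequences, we may assume that $N$ is even and $\kappa\to\kappa_0\in[0,\pi/2)$. Let $\Omega=(-\pi/2\kappa_0,\pi/2\kappa_0)$, which is $\mathbb R$ if $\kappa_0=0$. On $\Omega$ put
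\[
\lambda(\omega)=-\lim\kappa^{-2}\log\cos\kappa\omega .
\]
This function is even and strictly convex, with $\lambda(0)=0$ and $\lambda(\omega)\ge\omega^2/2$.

\subsection{Estimates on the Exponential Scale}

To a function $f$ on the odd integers we associate the measure $[f]=2\kappa\sum_xf(x)\delta_{\kappa x}$. With $Q=-i\,{\rm d}/{\rm d}\xi$, the multiplier $\varphi(Q)$ is the convolution with $(2\pi)^{-1}\int\varphi(\omega){\rm e}^{i\omega\xi}\dd\omega$.

A sequence of functions on $\mathbb R$ is \emph{tame} if it is bounded by ${\rm e}^{C\nu}$. Its \emph{exponent} is
\[
\Ex(f)=\sup_M\,\limsup\,\nu^{-1}\log\sup_{|\xi|\le M\nu}|f(\xi)| .
\]
For measures, $|f(\xi)|$ is replaced by the total variation on $[\xi,\xi+1]$.

Let $m=\lfloor\nu/4\rfloor$. We say that $\varphi$ has \emph{order} $\gamma$ if $\|\varphi\|_1\le{\rm e}^{(\gamma+o(1))\nu}$ and $\|\varphi^{(m)}\|_1\le(C\nu)^m$. Its convolution kernel is then bounded both by ${\rm e}^{(\gamma+o(1))\nu}$ and by $(C\nu/|\xi|)^m$. The part of the kernel in $|\xi|>M\nu$ is thus smaller than any given exponential in $\nu$, once $M$ is large. Hence, for tame $f$,
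\begin{equation}\label{mult}
\Ex(\varphi(Q)f)\le\gamma+\Ex(f),\qquad\sup|\varphi(Q)f|\le{\rm e}^{(\gamma+o(1))\nu}\sup|f| .
\end{equation}

We use the cutoff functions of Ehrenpreis (see \cite{H}). For fixed $\epsilon>0$, let $\mu$ be the law of a sum of $m$ independent uniform variables on $[-\epsilon/m,\epsilon/m]$. A \emph{cutoff} is the convolution of a bounded function with $\mu$. Its $j$-th derivative is $O((m/\epsilon)^j)$ for $j\le m$.

Each multiplier to which we apply (\ref{mult}) is a product of cutoffs and of a function that is holomorphic and $O({\rm e}^{C\nu}/(1+|\omega|^2))$ within a fixed distance of the support. The condition on $\varphi^{(m)}$ then follows from the Leibniz rule and Cauchy's estimates. This also covers the factor
\[
\Pi_l(\omega)=\cos^l\kappa\omega\;1_{|\omega|<\pi/2\kappa},\qquad l=K-O(\kappa^{-2}).
\]
Indeed, it vanishes to order $l>m$ at the end points, and $|\cos(a+ib)|^2=1-\sin^2a+\sinh^2b$ bounds $\cos^l\kappa\omega$ by ${\rm e}^{C\nu-\nu|\omega|^2/C}$ within distance $1/2$ of the support.

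Write $f_Y(\xi)=f(\xi+iY\nu)$. Let $f$ be bounded and holomorphic in $|\im z|\le Y\nu$ and real on $\mathbb R$, with $f_Y$ tame. Then
\begin{equation}\label{poisson}
\Ex(f_\delta)\le\Ex(f_Y),\qquad0\le\delta<Y .
\end{equation}
This holds because $\log|f|$ is subharmonic, and the boundary points at distance more than $M\nu$ have a harmonic measure which tends to zero as $M\to\infty$.

The starting points enter through the Blaschke product of the strip,
\[
T(z)=\prod_{j=1}^N\tanh\frac{\pi(z-\kappa a_j)}{4Y\nu}\,\tanh\frac{\pi(z+\kappa a_j)}{4Y\nu}.
\]
It has simple zeros at $\pm\kappa a_j$, and $|T_Y|=1$. For $0<\delta<Y$ the function $u\mapsto\log|\tanh(\pi(u+i\delta)/4Y)|$ is continuous, decays exponentially and has integral $\pi(\delta-Y)$. So (H1) and (H2) give
\begin{equation}\label{T}
\nu^{-1}\log|T_\delta(\xi)|\to\delta-Y\ \text{ uniformly for bounded }\xi/\nu,\qquad\inf_{\mathbb R}|T_\delta|\ge{\rm e}^{-C_1\nu},
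\end{equation}
with a constant $C_1=C_1(\delta,Y)$.

\subsection{Separation of Frequencies}

Extend $v\in V$ as an odd function of $x$, and extend $s(x)=e_x(v)$ as an even function. By the definition of $e_x$, for all even $x$,
\begin{equation}\label{diff}
v(0,x-1)+v(0,x+1)=s(x-1)-s(x+1).
\end{equation}

\begin{lemma}\label{L1}
Let $\psi\in C_c^\infty(\Omega)$ be real and even.

{\rm(a)} Suppose $\psi$ is supported in $(-1,1)$. Let $w$ be an odd function on the odd integers with $|w|\le1$ and $\sum_{x>0}v(0,x)w(x)=0$ for all $v\in V$. Then $\psi(Q)[w]\to0$ locally uniformly.

{\rm(b)} Suppose $\psi=1$ near $[-1,1]$. Then, uniformly on windows and over $v\in V$ with $|s|\le1$,
\begin{equation}\label{filter}
v(n,x)=-i\Bigl(\psi(Q)\frac{\sin\kappa Q}{\cos^{n+1}\kappa Q}[s]\Bigr)(\kappa x)+o(\kappa).
\end{equation}
\end{lemma}

\begin{proof}[Proof of {\rm(a)}]
The entire function $u=\Pi_K(Q)[w]$ is odd, and $u(\kappa x)=\sum_{y>0}p_K(x,y)w(y)$ for odd $x>0$. So it vanishes at $\pm\kappa a_j$. Take $Y=\lambda'(1)$. The multiplier $\Pi_K\,{\rm e}^{-Y\nu\omega}$ has order $\max_\omega(-Y\omega-\lambda(\omega))=Y-\lambda(1)$, whence $\Ex(u_Y)\le Y-\lambda(1)$.

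Applying (\ref{poisson}) to $u/T$ and using (\ref{T}), we get $\Ex(u_\delta)\le\delta-\lambda(1)$. We then apply (\ref{poisson}) to $u$ in the strip $|\im z|\le\delta\nu$ and let $\delta\to0$, which gives $\Ex(u_0)\le-\lambda(1)$.

For small $\epsilon$, $\psi*\mu$ is supported in $[-\omega_0,\omega_0]$ with $\omega_0<1$. Hence
\[
(\psi*\mu)(Q)[w]=\frac{(\psi*\mu)(Q)}{\cos^K\kappa Q}\,u_0
\]
has exponent at most $\lambda(\omega_0)-\lambda(1)<0$. The variance of $\mu$ tends to zero, so $\psi*\mu\to\psi$ in $C^2$. The two convolution kernels therefore differ by $o(1)/(1+\xi^2)$, and (a) follows since $|w|\le1$.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
The function $c(x)=v(K,x)$ is supported on the points $\pm a_j$. We identify it with the measure $\sum_xc(x)\delta_{\kappa x}$. By (\ref{diff}),
\begin{equation}\label{cs}
2\kappa\cos^{K+1}(\kappa Q)\,c=-i\sin(\kappa Q)[s].
\end{equation}
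Individual values of $c$ can be very large where the starting points cluster. We therefore estimate instead the meromorphic function
\[
g(z)=\sum_xc(x)\frac{\hat\mu(z-\kappa x)}{z-\kappa x},\qquad\hat\mu(z)=\Bigl(\frac{\sin(\epsilon z/m)}{\epsilon z/m}\Bigr)^m .
\]
With $\theta=1_{[0,\infty)}*\mu$ we have $g_Y=-2\pi i\,\theta(Q){\rm e}^{-Y\nu Q}c$ for $Y>0$.

Fix a small $\epsilon$ and put $\delta=\epsilon$. For $\omega_1>1$ let $\chi=1_{[-\omega_1-\epsilon,\,\omega_1+\epsilon]}*\mu$. It equals $1$ on $[-\omega_1,\omega_1]$ and vanishes for $|\omega|\ge\omega_2=\omega_1+2\epsilon$. If $\omega_2\in\Omega$ and $Y>\delta$, then (\ref{cs}) gives
\begin{equation}\label{split}
g_Y=-\pi\Bigl(\frac{\chi\theta\,{\rm e}^{-Y\nu\omega}\sin\kappa\omega}{\kappa\cos^{K+1}\kappa\omega}\Bigr)(Q)[s]+\Bigl((1-\chi)1_{\omega>0}\,{\rm e}^{-(Y-\delta)\nu\omega}\Bigr)(Q)\,g_\delta .
\end{equation}
The first multiplier has order $\max_{-\epsilon\le\omega\le\omega_2}(\lambda(\omega)-Y\omega)$. The second has order $-\omega_1(Y-\delta)$.

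\emph{Step 1: we may assume that $g_\delta$ is tame.} Suppose first that $\kappa_0=0$, and take $Y=2$. For each system $gT$ is bounded and holomorphic in the strip. The maximum principle and (\ref{T}) give $\sup|g_\delta|\le{\rm e}^{C_1\nu}\sup|g_2|<\infty$. With $\omega_1=C_1+1$, (\ref{split}) and (\ref{mult}) then give $\sup|g_\delta|\le{\rm e}^{C\nu}+\frac12\sup|g_\delta|$, as required.

Now let $\kappa_0>0$, so that $\nu\asymp K$, and put $l=K+1$. By (H1) and $\kappa_0<\pi/2$, there are a constant $C$ and a sequence $M'\to\infty$, $M'\le K$, such that every $|x|\le M'K$ has $l$ odd integers other than the $\pm a_j$ within distance $CK$. By (\ref{cs}), the $l$-th differences of $i\mapsto(-1)^ic(2i+1)$ are at most $2^l$ in modulus. A divided difference of order $l$ on integer nodes is a convex combination of those on consecutive nodes, as is seen by inserting the missing nodes one at a time (Popoviciu's lemma). Take as nodes one starting point $x$ and $l$ nearby vacant points. This yields
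\[
|c(x)|\le(2CK)^l/l!\le{\rm e}^{C'\nu},\qquad|x|\le M'K .
\]
We replace $c$ by its restriction to $|x|\le M'K$, and $s$ by the corresponding solution of (\ref{cs}) with the same $s(1)$. Then $g_\delta$ and $[s]$ are tame. The function $s$ is unchanged on $|x|\le(M'-2)K$, so we still have $\Ex([s])\le0$, and the change in $[s]$ has exponent $-\infty$. The values of $v$ on the window are unchanged.

In both cases (\ref{split}) shows that $g_Y$ is tame for every $Y>\delta$.

\emph{Step 2: the exponent of $g_\delta$.} Take $\omega_1=1+\epsilon$ and $Y=\lambda(\omega_2)/\omega_2=\lambda(1)+O(\epsilon)$. By convexity, the first multiplier in (\ref{split}) has order $O(\epsilon)$. Applying (\ref{poisson}) to $gT$, and then (\ref{T}) and (\ref{split}), we obtain
\[
\Ex(g_\delta)\le Y-\delta+\Ex(g_Y)\le Y-\delta+\max\{O(\epsilon),\ \Ex(g_\delta)-\omega_1(Y-\delta)\}.
\]
Since $\omega_1>1$ and $\Ex(g_\delta)<\infty$, this forces $\Ex(g_\delta)\le\lambda(1)+O(\epsilon)$.

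\emph{Step 3: removal of the high frequencies.} Let $\psi=1$ on $[-1-2\eta,1+2\eta]$, let $\epsilon<\eta$, and put $\psi_1=\psi*\mu$. In
\[
v(n,x)=2\kappa\,(\Pi_{K-n}(Q)c)(\kappa x)
\]
we insert $1=\psi_1+(1-\psi_1)$. The contribution of $(1-\psi_1)1_{\omega>0}$ is a constant times $\kappa$ times the result of applying $(1-\psi_1)1_{\omega>0}\Pi_{K-n}{\rm e}^{\delta\nu\omega}$ to $g_\delta$. This result has exponent at most
\[
\delta(1+\eta)-\lambda(1+\eta)+\lambda(1)+O(\epsilon),
\]
which is negative for small $\epsilon$. The contribution of $\omega<0$ is its complex conjugate.

By (\ref{cs}), the remaining part is the main term of (\ref{filter}) with $\psi_1$ in place of $\psi$. Its multiplier has order $0$, so the change of $s$ made in Step 1 can be undone by (\ref{mult}). Finally we replace $\psi_1$ by $\psi$ as in (a), at the cost of $o(\kappa)$.
\end{proof}

\subsection{Identification of the Limit}

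Let $\Lambda=[-1,1]+(\pi/\kappa_0)\mathbb Z$ if $\kappa_0>0$, and $\Lambda=[-1,1]$ if $\kappa_0=0$. Consider bounded functions on $\{\kappa_0,3\kappa_0,\dots\}$ in the first case and on $(0,\infty)$ in the second, regarded as measures.

\begin{lemma}\label{L2}
The bounded functions $f$ whose even extension has Fourier transform supported in $\Lambda$, and whose odd extension has Fourier transform vanishing in the interior of $\Lambda$, form a space of dimension at most one.
\end{lemma}

\begin{proof}
The transform $E(\omega)=\int_0^\infty{\rm e}^{i\omega\xi}f({\rm d}\xi)$ is holomorphic for $\im\omega>0$, with $|E|\le C/\im\omega$. If $\kappa_0>0$, even $|E|\le C/\sinh(\kappa_0\im\omega)$. The hypotheses say that the distributional boundary values of $E(\omega)$ and $E(-\omega)$ are equal in the interior of $\Lambda$ and opposite outside $\Lambda$. By the edge-of-the-wedge theorem \cite[\S3.1]{H}, $E^2$ extends holomorphically to $\mathbb C\setminus\partial\Lambda$, and $E$ changes sign around each point of $\partial\Lambda$.

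Suppose that a Laurent series $\sum_jc_j\omega^j$ is bounded by $C|\im\omega|^{-2}$ on the circle $|\omega|=r$. On this circle $|\omega^2-r^2|=2r|\im\omega|$. Multiplying the series by $(\omega^2-r^2)^2$ therefore gives
\[
|c_{j-4}-2r^2c_{j-2}+r^4c_j|\le4Cr^{2-j}.
\]
Letting $r\to0$ about a point of $\partial\Lambda$, we see that $E^2$ has at most a double pole there. If $E\not\equiv0$, the change of sign makes the order odd, so the pole is at most simple.

If $\kappa_0=0$, letting $r\to\infty$ gives $E^2=O(\omega^{-2})$, and $(\omega^2-1)E^2$ is constant. If $\kappa_0>0$, then $(\cos2\kappa_0\omega-\cos2\kappa_0)E^2$ is entire, periodic and bounded, hence constant. In either case $E$, and with it $f$, is determined up to a factor.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By (\ref{bound}) and (\ref{orth}), Lemma \ref{L1}(a) applies to the odd extension of $(I-F)(\cdot,y)$. Part (b) will be applied, after multiplication by constants, to the pairs
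\begin{equation}\label{pairs}
v=S(\cdot,y),\quad s=I(\cdot,y)\qquad\text{and}\qquad v=D(\cdot,\beta)/\kappa,\quad s=-S(\beta,\cdot)/\kappa .
\end{equation}

The kernel (\ref{lim}) satisfies the same conclusions without error terms. For (a), this follows from (\ref{high}), because $\Phi_x(k)$ with $k\ge\kappa$ is a superposition of the functions $\sin qx$ with $\kappa\le q\le\pi/2$. For (b), the relation (\ref{diff}), that is $\cos(\kappa Q)[v(0,\cdot)]=-i\sin(\kappa Q)[s]$, is inherited through Theorem \ref{T1}. Moreover $R_\alpha(k)$ with $k\le\kappa$ is a superposition of $\cos^{-n}q\,\sin qx$ with $q\le\kappa$, and for these $q$ Poisson summation gives $\psi(Q)[\sin q\,\cdot\,](\xi)=\sin(q\xi/\kappa)$. Derivatives in $k$ grow only polynomially in $x$, so they commute with the sums over $x$.

The convolution kernel in (\ref{filter}) is $O(\kappa/(1+\xi^2))$. The first pair in (\ref{pairs}) thus gives
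\begin{equation}\label{Sb}
S(\alpha,y)=O(\kappa),\qquad S_\kappa(\alpha,y)=O(\kappa)
\end{equation}
for $\alpha$ in a window, uniformly in all $y$.

Consider $\Delta(x,y)=I(x,y)-I_\kappa(x,y)$ as a function of $(\kappa x,\kappa y)$. It is antisymmetric and bounded by $4$. By (\ref{diff}) and (\ref{Sb}) it is locally Lipschitz, uniformly along the sequence. Let $\Delta_\infty$ be a locally uniform limit along a subsequence, and fix its second argument.

By (a), the Fourier transform of the odd extension of $\Delta_\infty$ vanishes on $(-1,1)$, and by periodicity in the interior of $\Lambda$. Next add (\ref{filter}) at the sites $(0,x-1)$ and $(0,x+1)$ and use (\ref{diff}). This shows that, for the even extension, the increments of $\Delta(x,y)-(\psi(Q)[\Delta(\cdot,y)])(\kappa x)$ between neighbouring $x$ in a window are $o(\kappa)$. So this difference is constant in the limit. The support of $\psi$ can be taken arbitrarily close to $[-1,1]$, and hence the even extension of $\Delta_\infty$ has its Fourier transform supported in $\Lambda$.

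Lemma \ref{L2} now shows that $\Delta_\infty(\xi,\xi')=f(\xi)f_1(\xi')$ for some functions $f,f_1$. An antisymmetric function of this form vanishes. Therefore $\Delta\to0$ uniformly on windows.

Since $e_\beta=\sum_yp_{n'}(x',y)e_y$, and these weights are tight on the scale $1/\kappa$, we obtain $I-I_\kappa=o(1)$ on windows. By (\ref{filter}) for the first pair, $(S-S_\kappa)(\alpha,y)=o(\kappa)$ on windows, and (\ref{Sb}) extends this to $(S-S_\kappa)(\alpha,\beta)$. Finally, $s$ in the second pair is bounded by (\ref{Sb}), and differs from $-S_\kappa(\beta,\cdot)/\kappa$ by $o(1)$ on windows. One more use of (\ref{filter}) gives $D-D_\kappa=o(\kappa^2)$.
\end{proof}

\subsection{Macroscopic Profiles}

Suppose now that $K\to\infty$ and
\begin{equation}\label{prof}
a_N=O(K),\qquad K^{-1}\#\{j:a_j\le uK\}\to h_0(u)\quad(u\ge0).
\end{equation}
The number $H(n,x)$ of walkers below $x$ at time $n$ is the height function of a lozenge tiling. Limits of $H(Kt,Ku)/K$ have their gradient in the triangle with vertices $(0,0)$ and $(\pm\frac12,\frac12)$.

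We use the variational principle of Cohn, Kenyon and Propp \cite{CKP} (see \cite{A} for the lozenge form). For fixed boundary heights which converge after rescaling, the number of tilings is $\exp K^2(\max{\rm Ent}+o(1))$, and the rescaled height converges uniformly in probability to the unique maximizer. Here ${\rm Ent}$ is the integral of the local entropy of the gradient.

Extend $h_0$ as an odd function and fix a large $L$. Let $h(t,u)$ be the maximizer on $[-1,1]\times[-L,L]$ with boundary values $h_0(u)$. By uniqueness, $h$ is even in $t$ and odd in $u$. Its restriction to $[0,1]\times[0,L]$ is therefore the unique maximizer there with the same values on three sides and free values on $t=0$.

The end points of the walkers can be chosen in only ${\rm e}^{O(K)}$ ways. Also $h$ is approximated by height functions of our model, as one sees by rounding $Kh$ and truncating it between the lowest and the highest one. Summing the variational principle over the end points, we conclude that $H(Kt,Ku)/K\to h(t,u)$ uniformly in probability.

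\begin{theorem}\label{T3}
Assume (\ref{prof}). Suppose that $h$ is differentiable at the origin and that $\kappa=\pi\,\partial_uh(0,0)$ lies in $(0,\pi/2)$. Then every correlation function at fixed sites converges to (\ref{pf}) with the kernel (\ref{lim}).
\end{theorem}

\begin{proof}
Since $h(t,0)=0$, we have $h(\delta,\delta u)/\delta\to\kappa u/\pi$ as $\delta\to0$. Choose even $K'\to\infty$ with $K'/K\to0$ so slowly that $H(K',uK')/K'\to\kappa u/\pi$ locally uniformly in probability. Given the positions at time $K'$, the remaining paths form a system with $K'$ steps. It satisfies (H2), and along a subsequence of any subsequence it satisfies (H1) almost surely. Theorem \ref{T2} applies to the conditional correlation functions. These are bounded by $1$, so their expectations converge.
\end{proof}

De Silva and Savin \cite[Theorem 1.3]{DS} proved that $h$ is $C^1$ wherever it lies strictly between the lowest and the highest admissible functions. At the origin these take the values $\pm h_0(1)$. The differentiability assumption is thus automatic when $h_0(1)>0$, that is, when a number of walkers proportional to $K$ start within distance $K$ of the wall.

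\section{Conclusion}

The dynamical correlations of vicious walkers near a wall and near their free end have been determined without a diffusion limit. Under the assumptions of Theorems \ref{T1}--\ref{T3} they depend on the starting points only through the local density, and are given by the kernel (\ref{lim}). The crossover between the classes $C$ and $CI$ is the low density member of this family. For packed starting points it appears exactly when $K/N\to\infty$. We have not treated frozen corners, nor general nonconstant profiles in the regime $K/N\to\infty$.

\end{document}
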